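# WHAT DOES IT COST NOT TO KNOW WHERE TO BRANCH?

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree of shared prefixes can reach a correct answer with fewer tokens than independent sampling, but the right tree depends on where each problem is decided, which is rarely known. We determine the price of not knowing it. Let candidates have $T$ tokens, let the budget be $nT$ tokens, and let $H_T=1+\frac12+\dots+\frac1T$. **One explicit tree of at most $(n+1)TH_T$ tokens finds a correct answer, under every model and verifier, at least as often as every tree within the budget whose shape is chosen in advance.** No algorithm that learns about the verifier only from its verdicts gives this guarantee with fewer than $(n-1)TH_T$ tokens. The tree doubles each branch whenever the remaining length halves, at staggered positions. We then let the competitor read its prefixes and consult a perfect process verifier to decide where and how widely to branch. Its continuations remain independent samples, and budget handed to a branch cannot be taken back. **A preset tree still matches every such search with at most $\log_2T+2$ times the tokens**, and for $n\ge\log_2T$ this factor is optimal up to an additive constant.

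## 1 Introduction

Repeated sampling solves a problem whenever one candidate is correct (Brown et al., 2024). The probability of this event is the **coverage**. Candidates become cheaper when they share prefixes, and many systems therefore grow a tree, placing its branch points by entropy, confidence or position (Hou et al., 2025; Al-Khalili et al., 2026; Atri & Luo, 2026).

Anonymous (2026) settles the first case of this design problem. Independent sampling is optimal among preset allocations that branch once, at position $m$, exactly when the share $\rho(m)$ of success variance resolved by the prefix is at least the share $s(m)$ of generation it saves. That paper leaves aside trees with several levels, allocations chosen after seeing a prefix, and continuations forced to differ. Its criterion also has to be measured for the model and task at hand.

Without such measurements, any position may be the wrong one. If the first token decides the outcome, sharing is wasted. If the last token decides it, independent sampling can waste a factor of $T$. We ask: **how many more tokens does it take to do as well as the best tree without knowing anything about the problem?**

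We require at least the same coverage on every problem, with no loss in probability. For candidates of $T$ tokens, we find:

- **Against preset trees, the price is the harmonic number.** One tree dominates all preset trees of $nT$ tokens, with any number of levels, and the least cost of doing so lies between $(n-1)TH_T$ and $(n+1)TH_T$ (Section 3).
- **Knowing where to branch is worth at most about $\log_2T$.** This holds for searches that sample independently and never move budget between branches, however good their information. Some problems attain the factor for large budgets (Section 4).
- **The guarantee extends to retries and scores.** Among searches driven by verdicts alone, $H_T$ is the optimal competitive ratio for the cost of a first success on hard problems. The same tree is universal for the best score and for weighted averages of scores. Trees that branch once per prefix can be worse by a factor of order $\sqrt T/\log^2T$ (Section 5).
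- **Coupled tokens and hindsight add a bounded amount.** We bound the effect of forcing continuations to differ, and of choosing branch points along $k$ completed seed paths (Section 6).

The first result is a counterpart, for shared prefixes, of the universal restart schedule of Luby et al. (1993). It builds on the domination theorem of Pemantle & Peres (1994). Appendix A contains the proofs, and Appendix B discusses earlier work.

## 2 Trees at a Given Budget

**Generation procedures.** A policy $\pi(z\mid x)$ gives the next token $z$ of a finite vocabulary after a prefix $x$. A complete candidate has $T$ tokens, with padding if it stops early. A verifier accepts a set $S$ of complete candidates, and a **problem** is a pair $(\pi,S)$.

A **preset tree** is a finite rooted tree with all leaves at depth $T$. The root is the empty prefix. Every other node independently draws one token from $\pi$, given the tokens of its ancestors. Each leaf $v$ thus carries a candidate $Y_v$, and the tree covers the problem if some $Y_v$ lies in $S$. The shape may be random, independently of the tokens. The **width** $N_t$ is the number of nodes at depth $t$.

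**Budget accounting.** Drawing a token at position $t$ has a fixed price $c_t>0$, so a preset tree costs $\sum_tc_t\,\mathbb E N_t$. Write

$$r_t=c_t+\dots+c_T,\qquad L=r_1,\qquad H=\sum_{t=1}^T\frac{c_t}{r_t}\le 1+\ln\frac{L}{c_T}.\tag{1}$$

Here $r_t$ is the price of finishing a candidate from position $t$, and $nL$ is the price of $n$ independent candidates.

Unit prices give $L=T$ and $H=H_T$. Taking $c_t$ to be the probability that an unpadded candidate reaches position $t$ gives the expected generated tokens of a preset tree, which is the accounting of Anonymous (2026). Prices can also include attention or verification costs.

**The doubling trees.** Fix an integer $n\ge1$. For $j\in\{n,\dots,2n-1\}$, let

$$b^j_t=\min\Big\{2^k:\ k\in\{0,1,2,\dots\},\ 2^k\ge \frac{nL}{j\,r_t}\Big\}.\tag{2}$$

Component $j$ is the tree with widths $b^j_t$ in which all nodes of the same depth have equally many children. It begins as one candidate, and all its branches double when the remaining price falls below $nL/j$, $nL/(2j)$, $nL/(4j)$, and so on.

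The **staggered tree** $U_n$ joins the components $n,\dots,2n-1$ at the root. The **aligned tree** $D_n$ joins $n$ copies of component $n$. Both depend only on $n$ and the prices.

## 3 What One Tree Can Guarantee

**Theorem 1** (the price of not knowing the tree). *Let $n\ge1$.*

*(a) The tree $U_n$ costs at most $(n+1)HL$. On every problem, it covers at least as often as every preset tree of cost at most $nL$.*

*(b) There is a policy $\pi$ with the following property. Consider an algorithm that may know $\pi$, read and choose tokens, and adapt, but learns about $S$ only from verdicts on the complete candidates it submits. It pays $c_t$ for each distinct prefix of length $t$ among them. If, for every $S$, it covers at least as often as every preset tree of cost at most $nL$, then its expected cost when all verdicts are negative is at least $(n-1)HL$.*

**Trees as nested means.** Let $g\ge0$ be a function of complete candidates and $b\in(0,\infty)^T$. Put $\Psi_T=g$, and for a prefix $x$ of length $t-1$ let

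$$\Psi_{t-1}(x)=\Big(\sum_z\pi(z\mid x)\,\Psi_t(xz)^{1/b_t}\Big)^{b_t}.\tag{3}$$

Write $\Psi(b;g)=\Psi_0(\emptyset)$. For indicator functions $g$, the next lemma is due to Pemantle & Peres (1994). The weighted form follows by their argument.

**Lemma 1** (nested means).

1. *$\Psi(b;g)$ does not increase in any $b_t$.*
2. *$\Psi(wb;g^w)=\Psi(b;g)^w$ for $w>0$.*
3. *$\Psi(b+b';gg')\le\Psi(b;g)\,\Psi(b';g')$. Hence $\Psi(b;g)$ is convex in $b$.*
4. *If a tree of fixed shape has widths $N$ and leaf weights $a_v>0$ with sum $a$, then $\mathbb E\prod_vg(Y_v)^{a_v}\ge\Psi(N;g^a)$. Equality holds if the weights are equal and nodes of the same depth have equally many children.*

When $g$ indicates failure, we write $F(b)=\Psi(b;g)$. Then $F(wb)=F(b)^w$, and $F(N)$ is a lower bound on the failure probability of any tree with widths $N$.

**Why the branch points are staggered.** A tree of cost $nL$ has at most $nL/r_t$ nodes at depth $t$. A symmetric tree at least this wide dominates it, which already gives a price of order $H$. But the widths of a symmetric tree must divide one another, and rounding them up loses a constant factor. The components of $U_n$ round at different positions. None of them needs to dominate the competitor, because each can take over a share of it.

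**Lemma 2** (staggering). *Let $0<b_1\le\dots\le b_T$ be real numbers with $\sum_tc_tb_t\le nL$. Then*

$$\sum_{j=n}^{2n-1}w_j\ge1,\qquad\text{where }w_j=\min_t\frac{b^j_t}{b_t}.\tag{4}$$

Component $j$ fails with probability at most $F(w_jb)=F(b)^{w_j}$. By Equation (4), the product of these probabilities is at most $F(b)$.

**Scope.** The competitor may be designed with full knowledge of the problem. Since the comparison holds problem by problem, it also holds on every benchmark. The theorem does not say that $U_n$ beats independent sampling at its own cost. With unit prices, $H\approx9.6$ at $T=8192$. If branching is confined to the boundaries of eight equal blocks, the blocks act as tokens and $H\approx2.72$. The lower bounds in this paper treat the prices as fixed numbers.

## 4 Branch Points Chosen During Generation

A search that reads its prefixes can branch where a decision is about to be made. We allow it any information, and restrict only the movement of its budget.

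**Committed searches.** An account $(x,K)$ consists of a prefix $x$ of length $t-1<T$ and a budget $K\ge r_t$. A **committed search** with budget $B$ starts from $(\emptyset,B)$ and makes the following moves until no account remains.

- *Split:* replace $(x,K)$ by $(x,K')$ and $(x,K-K')$, where both budgets are at least $r_t$.
- *Extend:* draw a fresh token $z\sim\pi(\cdot\mid x)$ and replace $(x,K)$ by $(xz,K-c_t)$. If $t=T$, output $xz$ and close the account.
- *Abandon:* close an account and forfeit its budget.

Each move may depend on $\pi$, on $S$, and on everything generated so far. In particular, the search may know the exact success probability of every prefix. Padding is charged like any other token. The class includes every preset tree of fixed shape and cost at most $B$.

**Theorem 2** (the value of knowing where to branch).

*(a) The tree $D_n$ costs at most $nL\big(1+\lceil\log_2(L/c_T)\rceil\big)$. On every problem, it covers at least as often as every committed search with budget $nL$.*

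*(b) Take unit prices, $T>32$ and $n\ge2$. There is a problem on which a committed search with budget $nT$ covers strictly more often than every preset tree of cost at most $(n-1)T(\log_2T-5)$, including trees designed for that problem.*

For (a), define $\psi(y)=\mathbf 1[y\notin S]$ on complete candidates and, for $x$ of length $t-1$,

$$\psi(x)^{r_t}=\sum_z\pi(z\mid x)\,\psi(xz)^{r_t}.\tag{5}$$

This is Equation (3) with $b_t=1/r_t$. The product of $\psi(x)^K$ over all accounts is unchanged by splitting, and no move lowers its expectation. Information about where to split therefore has no effect on this bound.

For (b), the text announces each decisive token one step ahead. A preset tree must be ready for the announcement at every node, which forces it to carry a flow. Each binary split adds at most one bit to the entropy of that flow, and this produces the base-two logarithm. The failure probabilities in this example are extremely small.

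## 5 Retries, Scores and Profiles

**Retries.** A **verdict-driven search** adds one complete candidate at a time, branching from a node of its current tree. Its choices depend only on the shape of that tree, the verdicts so far and private randomness. Let $\sigma$ be its cost up to and including the first correct candidate.

**Corollary 1** (cost of a first success). *Generate independent copies of $U_n$ until one covers, and let $\sigma_n$ be the total cost. On every problem and for every verdict-driven search,*

$$\mathbb E\sigma_n\le\Big(1+\frac1n\Big)H\,\big(\mathbb E\sigma+nL\big).$$

*Conversely, for every verdict-driven search and $0<\varepsilon<1/L$, there is a problem on which $\mathbb E\sigma\ge(1-\varepsilon L)H/\varepsilon$, while another such search has expected cost at most $L+1/\varepsilon$.*

The optimal competitive ratio is therefore $H$ when the expected cost is large compared with $L$.

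**Scores.** Let $R$ be any real function of complete candidates. It may be a reward, a coordinate of a policy gradient, or the vote margin between two answers.

**Corollary 2** (best and average scores). *Fix a preset tree of cost at most $nL$.*

*(a) The largest score in $U_n$ is stochastically at least the largest score in that tree.*

*(b) Let $\hat R$ be an average of that tree's scores, with positive weights that depend only on its shape. There is a weighted average $\hat R'$ of the scores in $U_n$, with weights independent of $\pi$ and $R$, such that $\mathbb Ee^{\lambda\hat R'}\le\mathbb Ee^{\lambda\hat R}$ for all real $\lambda$. Both are unbiased for $\mathbb E_\pi R$, and $\operatorname{Var}\hat R'\le\operatorname{Var}\hat R$.*

**Profiles.** Let $\mu\in(0,1)$ be the success probability of one candidate and $V_t$ its conditional success probability after $t$ tokens. The profile of Anonymous (2026) is $\rho(t)=\operatorname{Var}(V_t)/(\mu(1-\mu))$. Let $\bar\rho=\sum_t\rho(t)\,c_t/L$, the area under the curve of $\rho$ against the share of the price spent.

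**Proposition 1** (area under the profile). *The tree $D_n$ covers with probability at least $n\mu/\big(n\mu+(1-\mu)\bar\rho\big)$.*

Thus $n\ge\bar\rho/\mu$ gives coverage at least one half. The area is small when success is resolved late.

**Proposition 2** (one level is not enough). *Take unit prices and $T=2^d$ with $d\ge1$. There is a problem on which $D_{d+2}$ covers with probability at least $1-e^{-2}$, at cost at most $(d+1)(d+2)T$. On the same problem, any preset tree made of independent prefixes, each continued several times without further branching, needs cost at least $T^{3/2}/\sqrt8$ to cover with probability one half.*

## 6 Coupled and Selected Prefixes

**Continuations forced to differ.** Stratified sampling makes the tokens of different branches dependent. Exact domination is then impossible, since for $T=1$ stratification can cover with certainty where independent draws cannot. Little is lost, however, when coverage is small.

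**Proposition 3** (coupled tokens). *Allow a committed search with budget $nL$ to extend several accounts at once. The tokens may have any joint law in which each, given the past, follows $\pi$. If the search covers with probability $C$, then $D_n$ covers with probability at least $1-e^{-C}$.*

**Branch points chosen in hindsight.** A search may also finish a candidate before deciding where to branch from it.

**Proposition 4** (seed paths). *Let a search first sample $k$ complete seed paths from $\pi$ at no charge, one after another, each from any prefix generated so far. It then opens accounts of total budget at most $nL$ on any of the generated prefixes, and proceeds as a committed search with independent tokens. If $D_n$ has coverage $p>0$, the coverage of this search, seeds included, is at most*

$$G_k(p)=p\sum_{i=0}^k\frac{\ln^i(1/p)}{i!}.$$

Each seed therefore multiplies the bound by at most $1+\ln(1/p)$.

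**Some restriction is necessary.** Take unit prices, and suppose that each token is right with probability one half and that all must be right. The tree $D_n$ has fewer than $2nT$ leaves. By Theorem 2, every committed search with budget $nT$ covers with probability at most $2nT\,2^{-T}$. A search that recognizes and redraws each wrong token succeeds with $2T$ tokens in expectation, as in Azarmehr et al. (2026).

## 7 Conclusion

One tree, chosen without reference to the model or the verifier, matches every preset tree at a price factor of $H_T$ for large budgets, and no algorithm limited to verdicts does better. If the competitor may place its branches with perfect information but cannot move budget between them, the factor becomes $\log_2T+O(1)$.

These are worst-case prices. They do not predict the gain on a particular benchmark, and they do not cover general beam search or repeated rewinding with a process verifier. They do locate where larger gains must come from. **A search that samples independently from the policy, and beats every preset tree by more than a logarithmic factor in tokens, must move budget between branches after looking at them.**

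## A Proofs

### A.1 Preset trees

**Proof of Lemma 1.** Each step of Equation (3) is a power mean with exponent $1/b_t$. Power means are nondecreasing in the function and in the exponent, which gives part 1. Part 2 follows by backward induction.

The inequality in part 3 follows by backward induction from Hölder's inequality, $\|ff'\|_{1/(\alpha+\alpha')}\le\|f\|_{1/\alpha}\|f'\|_{1/\alpha'}$. Together with part 2 it gives, for $0<\lambda<1$,

$$\Psi(\lambda b+(1-\lambda)b';g)\le\Psi(b;g)^\lambda\,\Psi(b';g)^{1-\lambda}.$$

The inequality of arithmetic and geometric means now gives convexity.

For part 4, use induction on $T$, the case $T=0$ being trivial. Let the subtree through the $i$th child of the root have widths $N^i$, with $N^i_1=1$, and total weight $a_i$. Condition on its first token and apply the induction hypothesis. Averaging over that token is the step of Equation (3) with $b_1=1$, so the subtree contributes at least $\Psi(N^i;g^{a_i})$. The subtrees are independent, and part 3 bounds the product from below by $\Psi(N;g^a)$. In the symmetric case each subtree contributes exactly $\Psi(N/N_1;g^{a/N_1})$, and part 2 gives equality. □

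**Proof of Lemma 2.** Put $y_t=nL/r_t$, so that $n=y_1<\dots<y_T$. For real $x>0$, let $\kappa_t(x)$ be the smallest $2^k$, with $k\in\mathbb Z$, such that $x2^k\ge y_t$. Define

$$w(x)=\min_t\frac{\kappa_t(x)}{b_t},\qquad h(x)=x\,w(x).$$

Then $w(j)=w_j$ for integers $n\le j<2n$. The function $w$ is a positive nonincreasing step function with $w(2x)=w(x)/2$, so $h(2x)=h(x)$. By monotonicity,

$$\sum_{j=n}^{2n-1}w_j\ \ge\ W:=\int_n^{2n}h(x)\,\frac{dx}{x}.$$

It suffices to show that $W\ge1$.

*Step 1: normalization.* The function $h$ increases along each step of $w$. Its supremum $h^*$ therefore equals $x_0\,w(x_0-)$ for some $x_0>0$. For $x<x_0$, monotonicity of $w$ gives $h(x)\ge h^*x/x_0$. Hence $\eta(u)=h(x_0e^{-u})/h^*$ satisfies

$$e^{-u}\le\eta(u)\le1\qquad(0<u\le\ln2).$$

Let $m=\int_0^{\ln2}\eta\,du$ and $I=\int_0^{\ln2}du/\eta$. Then $\frac12\le m\le\ln2$ and $W=h^*m$.

*Step 2: the budget.* Let $\beta(y)=b_t$ on $[y_t,y_{t+1})$, with $y_{T+1}=\infty$. The function $\beta$ is nondecreasing, and

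$$\int_n^\infty\frac{\beta(y)}{y^2}\,dy=\frac1{nL}\sum_tc_tb_t\le1.$$

Let $\mathcal Y=\{y\in[n,2y_T):\beta(y)\ge y/h(y)\}$. Given $x>0$, choose $t$ attaining the minimum in $w(x)$, and put $y=x\kappa_t(x)\in[y_t,2y_t)$. Then $h(y)=h(x)=y/b_t\ge y/\beta(y)$, so $y\in\mathcal Y$. Thus $\mathcal Y$ meets every orbit $\{x2^k:k\in\mathbb Z\}$. The measure $dy/(yh(y))$ is invariant under doubling, so

$$\int_{\mathcal Y}\frac{\beta(y)}{y^2}\,dy\ge\int_{\mathcal Y}\frac{dy}{y\,h(y)}\ge\int_n^{2n}\frac{dx}{x\,h(x)}=\frac I{h^*}.$$

Let $\bar y=\sup\mathcal Y$. Every $y\in\mathcal Y$ satisfies $\beta(\bar y)\ge\beta(y)\ge y/h^*$, so $\beta(\bar y)\ge\bar y/h^*$. It follows that $\int_{\bar y}^\infty\beta(y)y^{-2}dy\ge1/h^*$. Adding the two contributions gives $h^*\ge1+I$, and therefore $W\ge m(1+I)$.

*Step 3: an inequality for $\eta$.* The function $\xi\mapsto m/\xi+\xi/m$ is at least $2$ and increases for $\xi\ge m$. Let $\ell=\ln(1/m)\in(0,\ln2]$. For $u\le\ell$ we have $\eta(u)\ge e^{-u}\ge m$. Evaluating the function at $\eta(u)$ and integrating gives

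$$mI+1\ \ge\ \int_0^\ell\Big(me^u+\frac{e^{-u}}m\Big)du+2(\ln2-\ell)=\frac1m-m+2\ln(2m).$$

Since $\ln(2m)\ge1-1/(2m)$, we obtain $m(1+I)\ge1/m+2\ln(2m)-1\ge1$. □

**Proof of Theorem 1.** *Cost.* Keep $y_t=nL/r_t$. The width of $U_n$ at depth one is $n$. For $t>1$, write $y_t=2^kx$ with $k\ge0$ and $x\in(n,2n]$. Component $j$ has width $2^k$ if $j\ge x$, and $2^{k+1}$ if $j<x$. The total width is

$$2^k\lceil x\rceil\le\Big(1+\frac1n\Big)y_t=\frac{(n+1)L}{r_t}.$$

Multiplying by $c_t$ and summing gives the cost bound.

*Domination.* Let the competitor have mean widths $b$. These satisfy the hypotheses of Lemma 2. Give its leaves positive weights $a_v$ that sum to one and depend only on its shape. By Lemma 1(3, 4) and Jensen's inequality,

$$\mathbb E\prod_vg(Y_v)^{a_v}\ge\Psi(b;g).\tag{6}$$

Put $\omega_j=w_j/\sum_iw_i$. Lemma 2 gives $\omega_j\le w_j$, so $b^j\ge\omega_jb$ coordinatewise. Spread weight $\omega_j$ equally over the leaves of component $j$, and call the resulting weights $a'_v$. By independence and Lemma 1(4, 1, 2),

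$$\mathbb E\prod_{v\in U_n}g(Y_v)^{a'_v}=\prod_j\Psi(b^j;g^{\omega_j})\le\prod_j\Psi(\omega_jb;g^{\omega_j})=\Psi(b;g).\tag{7}$$

For $g=\mathbf 1[\,\cdot\notin S]$, the left sides of Equations (6) and (7) are the two failure probabilities.

*Lower bound.* Let $\pi$ be uniform on $A$ tokens, and fix $t$. Mark each prefix of length $t$ independently with probability $q$, and let $S$ contain the candidates with a marked prefix.

Let $M_t$ be the number of distinct prefixes of length $t$ that the algorithm submits when all verdicts are negative. Its actual run agrees with that run until the first success. Its coverage, averaged over the marks, is therefore at most $q\,\mathbb EM_t$.

Compare it with one prefix of length $t-1$ continued $N=1+\lfloor(n-1)L/r_t\rfloor$ times. This tree costs $L+(N-1)r_t\le nL$. If its continuations begin with $J$ distinct tokens, its average coverage is $\mathbb E[1-(1-q)^J]$. The assumed guarantee, divided by $q$, gives as $q\to0$

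$$\mathbb EM_t\ge\mathbb EJ=A\big(1-(1-1/A)^N\big).$$

As $A\to\infty$, the right side tends to $N>(n-1)L/r_t$. For one sufficiently large $A$, we thus have $\mathbb EM_t\ge(n-1)L/r_t$ for all $t$. Hence $\sum_tc_t\,\mathbb EM_t\ge(n-1)HL$. □

### A.2 Committed searches

**Proof of Theorem 2(a).** The width of $D_1$ at depth $t$ is $1+\sum_{k\ge0}2^k\,\mathbf 1[r_t<L/2^k]$. The positions with $r_t<L/2^k$ have total price less than $L/2^k$. Such positions exist for exactly $\lceil\log_2(L/c_T)\rceil$ values of $k$. This gives the cost bound.

The widths of $D_n$ are at least $nL/r_t$. By Lemma 1,

$$\Pr(D_n\text{ fails})\le F\big((nL/r_t)_{t\le T}\big)=\psi(\emptyset)^{nL}.\tag{8}$$

For a committed search, let $\Pi$ be the product of $\psi(x)^K$ over its open accounts and $\psi(y)$ over its outputs. Splitting leaves $\Pi$ unchanged. Abandoning cannot lower it, because $0\le\psi\le1$.

Extending $(x,K)$ at position $t$ replaces $\psi(x)^K$ by a factor at least $\psi(xz)^K$, also when $t=T$. Since $K\ge r_t$, Jensen's inequality and Equation (5) give

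$$\mathbb E\,\psi(xz)^K\ge\big(\mathbb E\,\psi(xz)^{r_t}\big)^{K/r_t}=\psi(x)^K.$$

Thus $\Pi$ is a submartingale. The number of moves is bounded, because every account that closes uses up at least $c_T$ of the original budget. At the end, $\Pi$ is the indicator of failure. The search therefore fails with probability at least $\psi(\emptyset)^{nL}$, and Equation (8) completes the proof. □

**Proof of Theorem 2(b).** *The problem.* Until a flag appears, each token is `wait` or `flag` with equal probability, except that a flag is forced at position $T-1$. After a flag that leaves $r$ positions, the next token is `bad` with probability $\varepsilon^r$ and `good` otherwise. The rest is padding, and a candidate is correct if it contains `good`.

The committed search extends one account until the flag appears, at position $T-r$. It then splits into $\lfloor((n-1)T+r)/r\rfloor$ accounts and finishes them. It fails with probability at most $\varepsilon^{(n-1)T+1}$.

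*Step 1: a cut bounds the failure probability.* Fix a tree with $|\tau|$ nodes besides the root. A node $v$ has $d(v)$ children and $r(v)=T-\operatorname{depth}(v)$ remaining positions. Put $f(v)=1$ at leaves and

$$f(v)=\min\Big(r(v)d(v),\ \sum_{u\text{ child of }v}f(u)\Big)$$

at internal nodes other than the root. Let $f$ be the sum of $f(u)$ over the children of the root.

On every path from the root, select the first node at which the term $r(v)d(v)$ attains the minimum. This happens by depth $T-1$, and the values $r(v)d(v)$ of the selected nodes sum to $f$. The tree fails if the selected nodes draw `flag`, their ancestors below the root draw `wait`, and their children draw `bad`. Its failure probability is therefore at least $2^{-|\tau|}\varepsilon^f$.

*Step 2: a splitting inequality.* For $r>0$, let $\phi_r(x)=x\log_2\min(x,r)$. We claim that for positive $x_1,\dots,x_p$,

$$\phi_r\Big(\sum_ix_i\Big)-\sum_i\phi_r(x_i)\le r(p-1).\tag{9}$$

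By induction it suffices to take $p=2$. With $\chi(x)=x\max(0,\log_2(r/x))$, the left side is $\chi(x_1)+\chi(x_2)-\chi(x_1+x_2)$. There are three cases.

- If $x_1+x_2\le r$, this is $x_1+x_2$ times a binary entropy, so it is at most $r$.
- If some $x_i\ge r$, it is at most $\max\chi=(r/e)\log_2e<r$.
- Otherwise the midpoint of $x_1$ and $x_2$ lies in $(r/2,r)$. The function $\chi$ is concave on $(0,r]$ and decreasing on $[r/e,r]$, so the expression is at most $2\chi(r/2)=r$.

*Step 3: a large cut needs a large tree.* Suppose $f\ge T$. Send an integer flow $\theta$ of value $f$ from the root to the leaves, with $\theta(v)\le f(v)$ below the root. The definition of $f(v)$ makes this possible. At a node carrying flow, let $p(v)$ be the number of children carrying flow.

Give the root potential $\phi_T(f)=f\log_2T$, and give every other node carrying flow potential $\phi_{r(v)+1}(\theta(v))$. Let $\Delta(v)$ be the potential of $v$ minus the potentials of its children. At the root, Equation (9) gives $\Delta\le T(p-1)$. At any other internal node it gives

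$$\Delta\le r(p-1)+\phi_{r+1}(\theta)-\phi_r(\theta).$$

The last difference is zero if $\theta\le r$. Otherwise $\theta\le rd$ forces $d\ge2$, and the difference is at most

$$\theta\log_2(1+1/r)\le d\log_2e\le3(d-1).$$

Since $p\le d$, every node with $r\ge3$ that carries flow, the root included, satisfies

$$\Delta\le r(p-1)+3(d-1)\le r(d-1)+3(p-1).$$

Sum over these nodes. The left side telescopes to at least $f\log_2T-f\log_23$. On the right, the sum of $r(v)(d(v)-1)$ over all internal nodes equals $|\tau|-T$. The sum of $p(v)-1$ is at most $f-1$, since at most $f$ leaves carry flow. Hence

$$|\tau|\ge f\,(\log_2T-3-\log_23)\ge f\,(\log_2T-4.6).$$

*Step 4: conclusion.* Let $M=(n-1)T(\log_2T-5)$. By Step 3, $f>(n-1)T$ implies $|\tau|>M+1$. A preset tree of cost at most $M$ has $|\tau|\le M+1$ with probability at least $1/(M+1)$, by Markov's inequality. By Step 1 it fails with probability at least

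$$\frac{2^{-(M+1)}}{M+1}\,\varepsilon^{(n-1)T}.$$

This exceeds $\varepsilon^{(n-1)T+1}$ for an $\varepsilon>0$ that depends only on $n$ and $T$. □

### A.3 Retries, scores and profiles

**Proof of Corollary 1.** Consider the run of a verdict-driven search in which all verdicts are negative. The candidates it completes within cost $B\ge L$ form a random preset tree, whose failure probability is $\Pr(\sigma>B)$.

Take $B=knL$ with $k\ge1$, and let $b$ be the mean widths of this tree. Lemma 2 and Equation (7) apply to $b/k$. Hence $k$ copies of $U_n$ all fail with probability at most

$$F(b/k)^k=F(b)\le\Pr(\sigma>knL).$$

The expected number of copies is thus at most $1+\mathbb E\sigma/(nL)$, and each costs at most $(n+1)HL$.

For the converse, let problem $t$ have a single random token, at position $t$. It makes the candidate correct with probability $q_t=\varepsilon r_t$. Continuing one prefix of length $t-1$ until success costs at most $L+1/\varepsilon$ in expectation.

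For an arbitrary verdict-driven search, let $N_t(B)$ be the widths completed within cost $B$ when all verdicts are negative. Their law is the same on all $T$ problems, and $\sum_tc_tN_t(B)\le B$. On problem $t$ we have $\Pr_t(\sigma>B)=\mathbb E(1-q_t)^{N_t(B)}$. Use $1-q_t\ge\exp(-\varepsilon r_t/(1-\varepsilon L))$ and Jensen's inequality to get

$$\sum_t\frac{c_t}{r_tH}\,{\Pr}_t(\sigma>B)\ge\exp\Big(-\frac{\varepsilon B}{(1-\varepsilon L)H}\Big).$$

The weights on the left sum to one. Integrating over $B\ge0$ shows that some problem has $\mathbb E\sigma\ge(1-\varepsilon L)H/\varepsilon$. □

**Proof of Corollary 2.** For (a), apply Theorem 1(a) to $S=\{R>u\}$ for every $u$. For (b), take $g=e^{\lambda R}$ in Equations (6) and (7). The weights $a'_v$ depend only on $n$, the prices and the competitor's mean widths. Every leaf has law $\pi$, so both averages are unbiased. Expanding at $\lambda=0$ compares their variances. □

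**Proof of Proposition 1.** Let $\bar Z$ be the fraction of correct leaves in $D_n$, and let $V(v)$ be the conditional success probability at node $v$. By symmetry,

$$\bar Z-\mu=\sum_t\frac1{N_t}\sum_{v\text{ at depth }t}\big(V(v)-V(\text{parent of }v)\big).$$

The increments are orthogonal, and those at depth $t$ have variance $\mu(1-\mu)(\rho(t)-\rho(t-1))$. Since $N_t\ge nL/r_t$, summation by parts gives $\operatorname{Var}\bar Z\le\mu(1-\mu)\bar\rho/n$. By the Cauchy–Schwarz inequality, $\Pr(\bar Z>0)\ge\mu^2/\mathbb E\bar Z^2$. □

**Proof of Proposition 2.** Place a check at each position with $r_t=T/2^k$, for $k=1,\dots,d$. Each check is passed independently with probability one half, and a candidate is correct if it passes all of them. Thus $\mu=1/T$.

The tree $D_1$ has width $2^k$ at check $k$. Its branches that have passed every check so far form a branching process with $\mathrm{Binomial}(2,\frac12)$ offspring. After $d$ generations their number has mean one and second moment $1+d/2$. So $D_1$ covers with probability at least $2/(d+2)$, and $D_{d+2}$ fails with probability at most $e^{-2}$. Theorem 2(a) bounds its cost.

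Now take one prefix of length $T-r$, with $1\le r<T$, continued $b\ge1$ times. Each continuation contains $\lfloor\log_2r\rfloor+1$ checks, so the prefix passes its own checks with probability at most $2r/T$. The coverage of this group is at most $\min(2r,b)/T\le\sqrt{2rb}/T$. Its cost is at least $\max(T,rb)\ge\sqrt{Trb}$. A union bound over the groups shows that the coverage of the whole tree is at most $\sqrt2\,T^{-3/2}$ times its cost. □

### A.4 Coupled and selected prefixes

**Proof of Proposition 3.** For $x$ of length $t-1<T$, let $P(x)=1-\psi(x)^{r_t}$. Give the account $(x,K)$ value $KP(x)/r_t$, and give an output value one if it is correct and zero otherwise. Splitting and abandoning do not increase the total value.

We claim that if extending $(x,K)$ produces value $X$, then

$$\mathbb E\min(1,X)\le KP(x)/r_t.$$

For $t=T$, the left side is $P(x)$, and $K\ge r_T$. For $t<T$, put $\alpha=r_{t+1}/r_t$, $k=(K-c_t)/r_{t+1}$ and $P'=P(xz)$. Then $X=kP'$ and $K/r_t=1-\alpha+\alpha k$. We have

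$$\min(1,kP')\le\frac{(1-\alpha)P'+\alpha kP'}{(1-\alpha)P'+\alpha}\le\frac K{r_t}\Big(1-(1-P')^{1/\alpha}\Big).$$

The first inequality holds because the fraction is a weighted average of $1$ and $kP'$. The second follows from $(1-P')^\gamma(1+\gamma P')\le1$ with $\gamma=1/\alpha-1$. Since $(1-P')^{1/\alpha}=\psi(xz)^{r_t}$, averaging with Equation (5) proves the claim.

For nonnegative $A$ and $X_i$, we have $\min(1,A+\sum_iX_i)\le A+\sum_i\min(1,X_i)$. Hence the total value, capped at one, is a supermartingale under any joint law of the new tokens. It ends as the indicator of coverage, so $C\le nP(\emptyset)$. By Equation (8), $D_n$ fails with probability at most $(1-P(\emptyset))^n\le e^{-C}$. □

**Proof of Proposition 4.** Let $u(x)=1-\psi(x)^{nL}$, which equals one on correct complete candidates. Since $nL\ge r_t$, Jensen's inequality makes $u$ a nonnegative supermartingale along a sampled path. Let $Q$ be the largest value of $u$ over the prefixes and candidates generated so far. Initially $Q=u(\emptyset)$, which is at most $p$ by Equation (8), and positive because $p>0$.

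We show that with $k$ seeds remaining, the conditional coverage is at most $G_k(Q)$. For $k=0$ this is trivial if $Q=1$. Otherwise no seed is correct, and the proof of Theorem 2(a) bounds the failure probability below by $\prod_i\psi(x_i)^{K_i}\ge1-Q$, where $(x_i,K_i)$ are the opened accounts.

For $k\ge1$, let $Q'$ be the maximum after the next seed. The maximal inequality for nonnegative supermartingales gives $\Pr(Q'\ge v)\le Q/v$ for $v>Q$. Since $G_{k-1}'(v)=\ln^{k-1}(1/v)/(k-1)!\ge0$ on $(0,1)$,

$$\mathbb E\,G_{k-1}(Q')\le G_{k-1}(Q)+\int_Q^1G_{k-1}'(v)\,\frac Qv\,dv=G_k(Q).$$

Finally, $G_k$ is increasing, so $G_k(u(\emptyset))\le G_k(p)$. □

## B Related Work

**Shared generation.** Anonymous (2026) introduced the equal-budget question studied here and answered it for one preset level. Empirical work compares rules for placing branches (Hou et al., 2025; Al-Khalili et al., 2026). Atri & Luo (2026) report that restarting from the last eligible steps is a strong baseline, with some room left for an oracle. Several of these methods use greedy seeds or reallocate over repeated rounds, and so lie outside Theorem 2. Proposition 4 covers hindsight along sampled seeds. Multilevel splitting designs trees for a given rare event (Glasserman et al., 1999), whereas our trees are fixed before the event is specified.

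**Domination between trees.** Pemantle & Peres (1994) proved that a spherically symmetric tree dominates another tree exactly when it is at least as wide at every depth. They introduced the functional of Equation (3) for indicator functions and proved its monotonicity and log-convexity. Their theorem readily gives a version of Theorem 1(a) with an extra constant factor. The staggering lemma that removes this factor, the comparison with committed searches, and the entropy lower bound are, to our knowledge, new. The fractional recursion in the proof of Proposition 3 is modeled on the conductance recursion for percolation on trees (Lyons, 1992).

**Universal schedules.** Luby et al. (1993) gave a restart schedule within a logarithmic factor of the best one for every distribution of running times. There the unknown is when to stop a run, and here it is which parts of a run to reuse. Spreading the phase of a doubling strategy is a standard device in online search (Kao et al., 1996). Lower bounds of order $m\ln m$ also arise for trees that must contain all trees of size $m$ up to contraction (Bodini, 2009). Our trees need only dominate their competitors in probability.

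**Search with process information.** Azarmehr et al. (2026) characterize the optimal rewinding algorithm for a known, fully observed chain. Rohatgi et al. (2025) and Golowich et al. (2026) analyze backtracking and particle filtering with imperfect process verifiers. These algorithms move budget toward promising prefixes, which is the operation that committed searches lack. The case $k=1$ of Proposition 4 uses the classical bound $p+p\ln(1/p)$ on the expected maximum of a bounded martingale (Hill & Kertz, 1983).
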